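# A Short Proof of Local Exact Penalization for Problems with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banjac and Goulart showed that a cardinality constraint can be exchanged for a penalty on the smallest elements of the decision vector. For a smooth convex objective on a box containing the origin, a point at which the penalty weight exceeds the $\ell_\infty$ norm of the gradient is locally optimal for one problem exactly when it is locally optimal for the other. We derive both implications from one derivative along a line segment. The proof uses no auxiliary lemma and no nonsmooth calculus. It keeps the original threshold and applies to every continuously differentiable objective, convex or not. For convex, lower bounded objectives with Lipschitz gradient, we also give a short proof that accumulation points of the proximal gradient method, with a fixed finite weight and suitable step sizes, are local minimizers of the penalized problem.

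## I. INTRODUCTION

This paper concerns the local minimizers of the problem

$$\begin{aligned} & \text{minimize} && f(x) \\ & \text{subject to} && x \in \mathcal{B} \\ & && \text{card}(x) \leq k, \end{aligned} \tag{$\mathcal P$}$$

where $\mathcal{B} = \{x \in \mathbb{R}^n \mid l \leq x_i \leq u\}$ with $-\infty\le l\le 0\le u\le\infty$, and $1\le k\le n$. Banjac and Goulart [1] replace the cardinality constraint by a penalty, equal to $\gamma$ times the sum of the $n-k$ smallest magnitudes in $x$. Their main equivalence result [1, Theorem 1] says that, for smooth convex $f$, the two problems agree on the local optimality of any $x^*\in\mathcal B$ with $\gamma>\|\nabla f(x^*)\|_\infty$.

The proof in [1] treats the two implications by different means. For one, it identifies the largest elements of a perturbation of $x^*$, splits a convexity inequality over the support of $x^*$ and its complement, and bounds the two sums. For the other, it finds a coordinate descent direction at infeasible points and then compares directional derivatives of two extended-valued functions.

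The same penalty is known as the trimmed lasso, and its exactness at global minimizers is studied in [2], [3]. The authors in [4, Section 2.1] treat local minimizers of least-squares objectives, and describe the penalty as the $\ell_1$ distance to the $k$-sparse vectors. Two other arguments are the closest to ours.

- Clarke's exact penalty principle [5, Proposition 2.4.3] passes from a constrained problem to a distance-penalized one by comparing each point with a nearest feasible point. A local version is given in [6, Theorem 2.4 and Proposition 2.7], and converse statements are studied in [7].
- The authors in [8, Lemmas 5 and 6] show that directionally stationary points of the penalized problem are sparse when the weight is large enough. They use a formula for the directional derivative of the penalty that accounts for ties, and evaluate it in a direction that shrinks the smallest elements.

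We borrow the comparison point from the first argument and the direction from the second. The simplification is that they are the endpoint and the direction of one segment, *on which the penalty is affine*. An ordinary derivative along this segment then gives both implications. We need no distance function, no formula for general directional derivatives and no identification of the support. Ties, active bounds and points with fewer than $k$ nonzero elements require no separate cases. None of the results cited above is used in the proof.

Section II proves the equivalence. Section III is a supplement on the proximal gradient method. Section IV shows by examples that the threshold is sharp, and that the separate convergence statements of [1] need additional hypotheses. Section V concludes.

### Notation

We write $\text{card}(x)$ for the number of nonzero elements of $x\in\mathbb R^n$, $\|x\|$ for its Euclidean norm, and $\|x\|_{[k]}$ for the sum of its $k$ largest magnitudes. The words *largest* and *smallest* always refer to magnitude, with ties broken arbitrarily.

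## II. PROBLEM REFORMULATION

The equivalence requires only the following.

**Assumption 1.** The function $f$ is differentiable at every point of $\mathcal B$, and $\nabla f$ is continuous on $\mathcal B$.

This is weaker than [1, Assumption 1], which also asks for convexity, a Lipschitz gradient and a lower bound.

The function $\varphi(x):=\|x\|_1-\|x\|_{[k]}$ is continuous, and vanishes exactly when $\text{card}(x)\le k$. The penalized problem is

$$\begin{aligned} & \text{minimize} && h(x):=f(x) + \gamma \varphi(x) \\ & \text{subject to} && x \in \mathcal{B}. \end{aligned} \tag{$\mathcal R$}$$

We take $0\le\gamma<\infty$. The value $\gamma=\infty$, which [1] also allows, turns $\mathcal R$ into $\mathcal P$ under the convention $\infty\cdot0=0$, so the equivalence is trivial in that case.

**Theorem 1.** *Suppose that Assumption 1 holds, $x^*\in\mathcal B$ and $\gamma>\|\nabla f(x^*)\|_\infty$. Then $x^*$ is a local minimizer of $\mathcal P$ if and only if it is a local minimizer of $\mathcal R$.*

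*Proof:* Choose a neighborhood $\mathcal U$ of $x^*$ in $\mathcal B$ on which $\|\nabla f\|_\infty<\gamma$. Given $x\in\mathcal B$, let $r$ be $x$ with its $k$ largest elements set to zero. For $s\in[0,1]$, the point $x-sr$ is obtained by multiplying the $n-k$ smallest elements of $x$ by $1-s$. These elements remain between $l$ and $u$ and remain the smallest, so $x-sr\in\mathcal B$ and $\varphi(x-sr)=(1-s)\|r\|_1$. Hence

$$\frac{d}{ds}\,h(x-sr)=-\langle\nabla f(x-sr),r\rangle-\gamma\|r\|_1<0 \quad\text{if } r\ne0 \text{ and } x-sr\in\mathcal U, \tag{1}$$

with one-sided derivatives at the endpoints.

1) Let $x^*$ be a local minimizer of $\mathcal P$. As $x\to x^*$ in $\mathcal B$, we have $\|r\|_1=\varphi(x)\to\varphi(x^*)=0$. So for all $x\in\mathcal B$ close enough to $x^*$, the segment from $x$ to $x-r$ lies in $\mathcal U$, and the point $x-r$, which is feasible for $\mathcal P$, satisfies $f(x-r)\ge f(x^*)$. By (1),

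$$h(x)\ge h(x-r)=f(x-r)\ge f(x^*)=h(x^*).$$

2) Let $x^*$ be a local minimizer of $\mathcal R$. Then (1) with $x=x^*$ and $s=0$ forces $r=0$, so $x^*$ is feasible for $\mathcal P$. Since $h=f$ on the feasible set of $\mathcal P$, which is a subset of $\mathcal B$, the point $x^*$ is a local minimizer of $\mathcal P$. $\blacksquare$

**Remark 1.** The argument avoids two steps in [1] that need repair. First, the identity $\varphi(x^*+d)=\sum_{j:\,x_j^*=0}|d_j|$, used there for small $d$, can fail when $\text{card}(x^*)<k$. An example is $k=2$, $x^*=(1,0,0)$ and $d=(0,\delta,0)$ with $\delta\neq0$. Second, [1, Lemma 1] asserts that nonnegative directional derivatives imply local optimality for any proper function, which fails for $x^3$ at the origin.

## III. SOLUTION METHOD

### A. The proximal gradient method

The method proposed in [1] for problem $\mathcal R$ starts from $x_0\in\mathcal B$ and can be written as

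$$\begin{aligned} x_{t+1}&\in\operatorname*{argmin}_{z\in\mathcal B}\ m_t(z),\\ m_t(z)&:=f(x_t)+\langle\nabla f(x_t),z-x_t\rangle+\tfrac{L_t}{2}\|z-x_t\|^2+\gamma\varphi(z). \end{aligned} \tag{2}$$

Theorem 2 and Corollary 1 of [1] assert that the objective values converge to a local minimum, for an arbitrary non-convex penalty and for problem $\mathcal R$, respectively. Neither holds exactly as stated; see Section IV. We prove the assertion for $\mathcal R$ when the iterates have an accumulation point, which is automatic if $\mathcal B$ is bounded.

### B. Local optimality of accumulation points

Results of this kind are known. Directional stationarity of accumulation points is shown in [9, Theorem 4.3], and its equivalence to local optimality for convex $f$ in [8, Proposition 2]. The direct proof below combines a standard estimate (see *e.g.* [10]) with the view of $h$ as a minimum of finitely many convex functions, as in [8], [11].

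**Theorem 2.** *In addition to Assumption 1, suppose that on $\mathcal B$ the function $f$ is convex and lower bounded and $\nabla f$ is $L_f$-Lipschitz. Fix $\gamma\in[0,\infty)$, and let $L_f<L_t\le\bar L<\infty$ in (2). Then $h(x_t)$ converges, and every accumulation point $x^*$ of $\{x_t\}$ is a local minimizer of $\mathcal R$ with $h(x^*)=\lim_t h(x_t)$.*

*Proof:* For $z\in\mathcal B$, convexity and the Lipschitz bound give

$$0\le f(z)-f(x_t)-\langle\nabla f(x_t),z-x_t\rangle\le\tfrac{L_f}{2}\|z-x_t\|^2,$$

and therefore

$$h(x_{t+1})\le m_t(x_{t+1})\le m_t(z)\le h(z)+\tfrac{\bar L}{2}\|z-x_t\|^2.$$

Taking $z=x_t$ shows that the lower bounded sequence $h(x_t)$ is non-increasing, so it converges. If $x^*$ is an accumulation point, the limit is $h(x^*)$ by continuity. Passing to a subsequence that tends to $x^*$ then yields

$$h(x^*)\le h(z)+\tfrac{\bar L}{2}\|z-x^*\|^2,\quad\forall z\in\mathcal B. \tag{3}$$

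Let $y\in\mathcal B$ be so close to $x^*$ that $|x_i^*|<|x_j^*|$ implies $|y_i|<|y_j|$ for all $i,j$. A set $J$ indexing $n-k$ smallest elements of $y$ then does the same for $x^*$. The convex function $f(z)+\gamma\sum_{j\in J}|z_j|$ bounds $h$ from above, and equals $h$ at both $x^*$ and $y$. Thus (3) with $z=(1-s)x^*+sy$ and $s\in(0,1]$ gives

$$h(x^*)\le(1-s)h(x^*)+s\,h(y)+\tfrac{\bar L}{2}s^2\|y-x^*\|^2.$$

Subtracting $(1-s)h(x^*)$, dividing by $s$ and letting $s\to0$, we obtain $h(x^*)\le h(y)$. $\blacksquare$

Combining the two theorems gives the following.

**Corollary 1.** *Under the hypotheses of Theorem 2, every accumulation point $x^*$ of (2) with $\gamma>\|\nabla f(x^*)\|_\infty$ is a local minimizer of $\mathcal P$.*

## IV. EXAMPLES

**The threshold in Theorem 1 is sharp.** Let $n=2$, $k=1$, $\mathcal B=[0,3]^2$ and $f(a,b)=-b$, so that $\|\nabla f\|_\infty=1$. Where $a>b$ we have $h(a,b)=(\gamma-1)b$. If $\gamma=1$, then $(2,1)$ is a local minimizer of $\mathcal R$ but is infeasible for $\mathcal P$. If $\gamma<1$, then $(2,0)$ is a local minimizer of $\mathcal P$ but not of $\mathcal R$.

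**Theorem 2 does not extend to arbitrary penalties.** Let $f=0$ on $\mathbb R$, and let $g(z)=z^3$ on $[-1,1]$ and $g(z)=\infty$ elsewhere. With $L_t=4$, a proximal gradient step from the origin minimizes $z^2(z+2)$ over $[-1,1]$, and so returns the origin. The objective values are therefore all zero, while the only local minimizer of $f+g$ is $-1$, with value $-1$. This contradicts [1, Theorem 2] as stated.

**A local minimizer need not exist.** Let $n=2$, $k=1$, $\mathcal B=\mathbb R^2$ and $f(a,b)=\log(1+e^a)+b^2$. This function is convex and lower bounded, and has a Lipschitz gradient. Here $h(a,b)=f(a,b)+\gamma\min(|a|,|b|)$. If $b\ne0$, shrinking $b$ strictly decreases $h$. If $b=0$, decreasing $a$ does so. Hence $\mathcal R$ has no local minimizer, and [1, Corollary 1] needs an additional hypothesis such as the existence of an accumulation point.

## V. CONCLUSION

Wherever the weight exceeds the $\ell_\infty$ norm of the gradient, shrinking the $n-k$ smallest elements of a vector strictly decreases the penalized objective, unless they are already zero. This one fact gives both directions of the equivalence theorem of Banjac and Goulart, with the same threshold and for every continuously differentiable objective. Convexity is used only in the analysis of the algorithm.
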